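\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title[The critical temperature of SARSA]{The critical temperature of SARSA with linear function approximation: Random and bounded horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
SARSA with linear function approximation is known to converge if the behaviour policy reacts weakly enough to the weight vector, but the known conditions depend on the transition probabilities and on the conditioning of the basis functions. We ask how greedy a softmax policy may be when only the length of the episodes and the range of the predictions are known. Suppose that the expected remaining horizon is at most $L$, and that the predictions of the total reward are kept in an interval of length one. We show that the largest inverse temperature which guarantees convergence is asymptotic to $\sqrt{6/(17L)}$. If the horizon is bounded by $L$, it is asymptotic to $\sqrt{2/L}$. Above these values there are problems with two actions and three basis functions on which the algorithm, with probability one, does not converge. We also give an explicit condition for general rewards, and the convergence results cover the online version of the algorithm.
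\end{abstract}

\maketitle

\section{Introduction}

In many reinforcement learning problems the agent acts in episodes, whose length is random and depends on the actions taken. A standard method for such problems is SARSA \cite{rummery}, which estimates action-values by temporal difference (TD) learning while following a policy that favours actions with high estimates. Its behaviour is well understood when the estimates are stored in a table \cite{singh}, and also when they are linear in a weight vector and the policy is fixed \cite{tsitsiklis}. When the policy follows the weight vector, the weights change the data from which they are learnt, and they may oscillate forever \cite{gordon}.

Convergence results for the linear case therefore limit the strength of this feedback. De Farias \& Van Roy \cite{defarias} proved that a fixed point exists for softmax policies. Perkins \& Precup \cite{perkins} obtained convergence of a policy iteration variant for $\varepsilon$-soft policies with a small Lipschitz constant, and Melo et al.\ \cite{melo} did the same for the online algorithm. Zou et al.\ \cite{zou} added a projection onto a bounded set and derived finite-sample bounds, which Kim \& Laber \cite{kim} refined and extended to implicit updates. For larger Lipschitz constants, Zhang et al.\ \cite{zhang} bounded the region that the projected iterates approach. Satpathy \cite{satpathy} gave examples in which a related algorithm with aggregated states and actions cycles at low temperature. All of these papers treat infinite horizon discounted Markov decision problems (MDPs). Palmborg \cite{palmborg} proved convergence for random horizon MDPs, with the weights updated once per trajectory, again for a sufficiently small Lipschitz constant.

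These results do not tell the user which temperature is safe. The proofs in \cite{melo,zou,palmborg} compare the Lipschitz constant with the smallest eigenvalue of a matrix formed from the basis functions and the unknown transition probabilities. A single rarely visited state with a basis function of its own makes this eigenvalue, and hence the guarantee, arbitrarily small. In the random horizon setting, however, there is a quantity that the user can often bound, namely the horizon. This suggests two questions. How greedy may the policy be, given only the horizon and the range of the predictions? And does it matter that the horizon is random?

We answer both for the softmax policy with inverse temperature $\beta$. Consider, for example, a problem whose only reward is a final outcome in $[0,1]$, with the predictions kept in $[0,1]$. Let $\beta_{\mathrm{random}}(L)$ be the largest number below which every $\beta$ gives convergence on all such problems with expected remaining horizon at most $L$. Define $\beta_{\mathrm{bounded}}(L)$ in the same way for horizons that never exceed $L$. We prove that, as $L\to\infty$,
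\begin{align}\label{eq:main}
\beta_{\mathrm{random}}(L)\sim\sqrt{\frac{6}{17L}},\qquad
\beta_{\mathrm{bounded}}(L)\sim\sqrt{\frac{2}{L}}.
\end{align}
Our sufficient conditions are explicit for every $L$. They contain no eigenvalue, mixing time or exploration probability, and they do not depend on the number of states, actions or basis functions. As in \cite{zou,zhang,kim}, the weights are confined to a bounded set, and we show that no condition of this kind is possible without a bound on the predictions.

The restoring force of TD learning is a Dirichlet form, as observed in the stationary setting by Ollivier \cite{ollivier} and Liu \& Olshevsky \cite{liu}. We use the fact that this form dominates the Fisher information of a whole trajectory, up to the factor $\beta^2$. The feedback can then be compared with the restoring force one direction at a time, and the critical temperature becomes the best constant in a martingale inequality.

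Sections \ref{sec:MDP} and \ref{sec:SARSA} describe the decision problem and the algorithm. Section \ref{sec:conv} contains the assumptions, the two theorems and their proofs, and Section \ref{sec:disc} discusses their scope. The martingales that attain the constants are constructed in Appendix \ref{app:extremal}.

\section{Markov decision problem}\label{sec:MDP}

We use the setting of \cite{palmborg}. There is a finite set $\mathcal S$ of non-terminal states, a finite set of terminal states, and a finite set $\mathcal A$ of actions. The initial state $S_0\in\mathcal S$ has a fixed distribution. Action $a$ in state $s$ leads to state $s'$ with probability $p(s'\mid s,a)$, and gives the reward $r(s,a,s')$. The horizon $T$ is the first time at which the state is terminal. We write
\[
X=(S_0,A_0,\ldots,S_{T-1},A_{T-1},S_T),\qquad r_u=r(S_u,A_u,S_{u+1})
\]
for a trajectory and its rewards. The index $u$ counts steps within a trajectory, and $t$ counts trajectories. A policy is proper if it gives $T<\infty$ with probability one from every state. Rewards are not discounted, but a discount factor can be represented by a probability of termination, see \cite[Remark 4.1]{palmborg}.

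\section{SARSA with linear function approximation}\label{sec:SARSA}

The action-values are approximated by $\hat q(s,a;\theta)=\phi(s,a)^\top\theta$, $\theta\in\R^d$, and $\Phi$ is the matrix with rows $\phi(s,a)^\top$. The behaviour policy is the softmax policy with inverse temperature $\beta>0$,
\[
\pi_\theta(a\mid s)=\frac{\exp(\beta\hat q(s,a;\theta))}{\sum_{a'}\exp(\beta\hat q(s,a';\theta))},
\]
and $\E_\theta$ denotes expectation under $\pi_\theta$. Put $\phi_u=\phi(S_u,A_u)$ for $0\le u<T$, and $\phi_u=0$ for $u=-1$ and $u\ge T$. Define
\[
\delta_u(\theta)=r_u+(\phi_{u+1}-\phi_u)^\top\theta,\qquad
H(\theta,X)=\sum_{u=0}^{T-1}\phi_u\delta_u(\theta),\qquad
h(\theta)=\E_\theta[H(\theta,X)].
\]
The norm $\lVert\cdot\rVert$ is Euclidean, and $\Pi_\Theta$ is the projection onto a closed convex set $\Theta$.

\begin{algorithm}
\small
\caption{}\label{alg}
\begin{algorithmic}
\State Input: $\beta$, step sizes $(\alpha_t)$, a set $\Theta$, and $\theta_0\in\Theta$
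\For{$t=0,1,2,\ldots$}
\State Generate a trajectory $X_{t+1}$ using $\pi_{\theta_t}$
\State $\theta_{t+1}=\Pi_\Theta\big(\theta_t+\alpha_{t+1}H(\theta_t,X_{t+1})\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

We study Algorithm \ref{alg} and two variants. The \emph{unprojected version} omits $\Pi_\Theta$, and is the algorithm of \cite{palmborg}. The \emph{online version} updates the weights and the policy after every step. During trajectory $t+1$ it starts from $\vartheta_0=\theta_t$, draws $A_0$ from $\pi_{\vartheta_0}$ and $A_{u+1}$ from $\pi_{\vartheta_u}$, and sets
\[
\vartheta_{u+1}=\Pi_\Theta\big(\vartheta_u+\alpha_{t+1}\phi_u\delta_u(\vartheta_u)\big),\qquad \theta_{t+1}=\vartheta_T.
\]
In all versions, $\F_t$ is the $\sigma$-field generated by the first $t$ trajectories.

\section{Convergence of the algorithm}\label{sec:conv}

\subsection{Preliminaries}

\begin{assumption}\label{ass:mdp}
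All policies are proper, and every state in $\mathcal S$ is reached with positive probability under the uniformly random policy.
\end{assumption}

\begin{assumption}\label{ass:phi}
The matrix $\Phi$ has rank $d$, and $\Theta\subset\R^d$ is non-empty, compact and convex.
\end{assumption}

\begin{assumption}\label{ass:step}
The step sizes are deterministic and positive, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

Since all policies are proper, $T$ has a geometric tail, uniformly over starting states and over all history-dependent ways of choosing actions \cite[Section 2.2]{bertsekas}. The sums along a trajectory that appear below are bounded by polynomials in $T$, so sums and expectations may be interchanged.

Our conditions involve three positive numbers. The first bounds the expected remaining horizon:
\begin{align}\label{eq:L}
\E_\theta[T\mid S_0=s,A_0=a]\le L\qquad\text{for all }\theta\in\Theta\text{ and all }(s,a).
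\end{align}
The other two concern the running prediction of the total reward,
\[
Y_u=\sum_{j<u}r_j+\phi_u^\top\theta,\qquad 0\le u\le T,
\]
whose last value $Y_T$ is the total reward itself. The number $B$ bounds its root mean square error,
\begin{align}\label{eq:B}
\E_\theta[(Y_T-Y_0)^2\mid S_0=s,A_0=a]\le B^2\qquad\text{for all }\theta\in\Theta\text{ and all }(s,a),
\end{align}
and $W$ bounds its range:
\begin{align}\label{eq:W}
\text{for all $\theta\in\Theta$, the values $Y_0,\ldots,Y_T$ lie almost surely in a fixed interval of length $W$.}
\end{align}

\begin{rem}
Finite $L$ and $B$ always exist. Since $T^2\le2\sum_{u<T}(T-u)$, condition \eqref{eq:L} bounds the second moment of $T$ by $2L^2$. If $|r|\le r_{\max}$, one can therefore take $B=\sqrt2\,r_{\max}L+\max_{\theta\in\Theta}\lVert\Phi\theta\rVert_\infty$. Condition \eqref{eq:W} holds with $W=1$ if the only reward is a final one in $[0,1]$ and $\Theta=\{\theta:0\le\Phi\theta\le1\}$.
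\end{rem}

\subsection{Convergence theorems}

\begin{thm}\label{thm:conv}
Let Assumptions \ref{ass:mdp}--\ref{ass:step} hold, together with one of the following:
\begin{enumerate}[(i)]
\item \eqref{eq:L}, \eqref{eq:B} and $8\beta B\sqrt L<1$;
\item \eqref{eq:L}, \eqref{eq:W} and $\beta W\big(\sqrt{17L/6}+6\big)<1$;
\item $T\le L$ on every possible trajectory, \eqref{eq:W} and $\beta W\big(\sqrt{L/2}+1\big)<1$.
\end{enumerate}
Then there is exactly one $\theta^*\in\Theta$ such that
\begin{align}\label{eq:VI}
(\theta-\theta^*)^\top h(\theta^*)\le0\qquad\text{for all }\theta\in\Theta.
\end{align}
Algorithm \ref{alg} and its online version converge to $\theta^*$ with probability one. The unprojected version converges to $\theta^*$ almost surely on the event that it eventually stays in $\Theta$.
\end{thm}

In particular, if $\Theta$ contains a solution of the SARSA fixed point equation $h(\theta)=0$, then that solution is $\theta^*$. The second theorem shows that the leading constants in (ii) and (iii) are best possible.

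\begin{thm}\label{thm:sharp}
Let $c>\sqrt{6/17}$. There is an $L_0$ such that, for every integer $L\ge L_0$ and all $\beta,W>0$ with $\beta W\sqrt L\ge c$, there exist an MDP with two actions, three basis functions and a set $\Theta$ with the following properties.
\begin{enumerate}[(a)]
\item Assumptions \ref{ass:mdp} and \ref{ass:phi} hold, as do \eqref{eq:L} and \eqref{eq:W}. Rewards are received only at termination, and they can be taken as small as we wish.
\item For all step sizes satisfying Assumption \ref{ass:step} and every initial weight vector, the probability that $(\theta_t)$ converges is zero, both for Algorithm \ref{alg} and for its unprojected version.
\end{enumerate}
If $c>\sqrt2$, the MDP can be chosen so that $T\le L$ on every trajectory.
\end{thm}

The two theorems together give \eqref{eq:main}.

\begin{rem}\label{rem:necessary}
The examples satisfy \eqref{eq:B} with $B=W$, so condition (i) is sharp up to its numerical constant. Moreover, we may fix $L=L_0$, take any $\beta>0$, and choose $W$ large. Hence no positive threshold for the unprojected version can depend on the horizon and the size of the rewards alone.
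\end{rem}

\begin{rem}
Sometimes the projection is never active. Suppose that each $\phi(s,a)$ is a standard unit vector, as in state aggregation, that the only reward is a final one in $[0,1]$, and that $\Theta=[0,1]^d$. For $\alpha_t\le1$, an online update replaces one weight by a convex combination of numbers in $[0,1]$. So online SARSA started in $\Theta$ converges without projection under (ii) or (iii) with $W=1$.
\end{rem}

\noindent\textbf{Proof overview:}
Lemma \ref{lem:deriv} splits the derivative of $h$ in a given direction into a negative Dirichlet form and the covariance of the update with the score of the trajectory. Lemmas \ref{lem:sum}--\ref{lem:range} bound the covariance by a multiple of the same form. Under each of (i)--(iii), $-h$ is then strongly monotone on $\Theta$, and Theorem \ref{thm:conv} follows from the theorem of Robbins \& Siegmund (Section \ref{sec:proofconv}).

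For Theorem \ref{thm:sharp} we take a martingale for which the covariance bound is nearly attained (Lemma \ref{lem:extremal}), and build a decision tree that has this martingale as its score. Two copies of the tree make a fixed point repelling in a plane. A deterministic path adds a rotation in that plane, which excludes all other limits (Section \ref{sec:proofsharp}).

\subsection{Theorems from Robbins \& Siegmund and Doob}

\begin{thm}[\cite{robbins}]\label{thm:RS}
Let $U_t,a_t,b_t$ be non-negative and $\F_t$-measurable, with $\E[U_{t+1}\mid\F_t]\le U_t-a_t+b_t$ and $\sum_tb_t<\infty$ almost surely. Then, almost surely, $U_t$ has a finite limit and $\sum_ta_t<\infty$.
\end{thm}

\begin{thm}[{\cite[Chapter VII]{doob}}]\label{thm:doob}
Let $(M_u)$ be a martingale that is bounded in mean square, with limit $M$, and let $M^*=\sup_u|M_u|$. Then $\E[(M^*)^2]\le2\E[M^*|M|]\le4\E[M^2]$. Also, $\E[(M^*)^4]\le(4/3)^4\E[M^4]$.
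\end{thm}

\subsection{Preliminary results}\label{sec:prelim}

Fix a weight vector $\theta$ and a direction $v\in\R^d$, and write $\E=\E_\theta$. Whenever $L$, $B$ or $W$ appears, we assume that $\theta\in\Theta$ and that the corresponding condition holds. Let $\G_u$ be generated by the trajectory up to and including $A_u$, and $\G_u^-$ by the trajectory up to and including $S_u$. For $u\ge0$ put
\[
f_u=\phi_u^\top v,\qquad \Delta_u=f_u-f_{u-1},\qquad e_u=\E[\Delta_u\mid\G_u^-],\qquad m_u=\Delta_u-e_u,
\]
where $f_{-1}=0$. Then $\Delta_u=0$ for $u>T$, and $\sum_u\Delta_u=0$. The process $M_u=\sum_{j\le u}m_j$ is a $(\G_u)$-martingale. Let $M$ be its limit, $M_u^*=\max_{j\le u}|M_j|$ and $M^*=M^*_\infty$. Finally, let
\[
\D=\D_\theta(v)=\E\sum_{u\ge0}\Delta_u^2,\qquad V=\E[M^2]=\E\sum_{u\ge0}m_u^2,\qquad V'=\E\sum_{u\ge0}e_u^2.
\]
By orthogonality $\D=V+V'$, and in particular $V\le\D$.

\begin{lem}\label{lem:deriv}
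The function $h$ is continuously differentiable and, with $Z=v^\top H(\theta,X)$,
\begin{align}\label{eq:deriv}
v^\top\nabla h(\theta)v=-\tfrac12\D+\beta\E[MZ].
\end{align}
Moreover, for any number $y$, which may depend on the trajectory,
\begin{align}\label{eq:parts}
Z=\sum_{u=0}^T\Delta_u(y-Y_u).
\end{align}
\end{lem}

\begin{proof}
We differentiate with the likelihood ratio formula, as in \cite{williams}. The derivative of $\log\pi_\theta(A_u\mid S_u)$ in the direction $v$ is $\beta m_u$. So the derivative of the log-probability of $X$ is $\beta M$. The derivative of $v^\top H(\theta,X)$, for fixed $X$, is
\[
\sum_{u<T}f_u(f_{u+1}-f_u)=\frac12\sum_{u<T}\big(f_{u+1}^2-f_u^2-\Delta_{u+1}^2\big)=-\frac12\sum_{u=0}^T\Delta_u^2.
\]
The likelihood ratio between $\theta'$ and $\theta$ is at most $\exp(K\lVert\theta'-\theta\rVert T)$ for a constant $K$. As $T$ has a geometric tail, dominated convergence gives continuous differentiability and \eqref{eq:deriv}. Since $\delta_u(\theta)=Y_{u+1}-Y_u$, summation by parts gives $Z=-\sum_{u=0}^T\Delta_uY_u$, and \eqref{eq:parts} follows from $\sum_u\Delta_u=0$.
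\end{proof}

The next lemma is a standard device in martingale theory, see \cite{garsia}.

\begin{lem}\label{lem:sum}
Let $(U_u)$ be non-negative, non-decreasing and adapted to $(\G_u)$. Let $c_u\ge0$ be random variables with $\E[\sum_{u\ge j}c_u\mid\G_j]\le K$ for all $j$. Then $\E\sum_uc_uU_u\le K\E[U_\infty]$. In particular,
\begin{align}\label{eq:carleson}
\E\sum_{u<T}U_u\le L\E[U_\infty],\qquad \E\sum_{u<T}(M_u^*)^2\le4LV.
\end{align}
\end{lem}

\begin{proof}
With $U_{-1}=0$ we have $\sum_uc_uU_u=\sum_j(U_j-U_{j-1})\sum_{u\ge j}c_u$. Now condition the $j$th term on $\G_j$. By \eqref{eq:L} we may take $c_u=\ind{u<T}$ and $K=L$. The last inequality then follows from Theorem \ref{thm:doob}.
\end{proof}

\begin{lem}\label{lem:general}
$\E[MZ]\le4B\sqrt L\,\D$.
\end{lem}

\begin{proof}
Taking $y=Y_T$ in \eqref{eq:parts},
\[
\E[MZ]=\E\sum_{u<T}\Delta_uM_u(Y_T-Y_u)+\E\sum_{u<T}\Delta_u(M-M_u)(Y_T-Y_u).
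\]
On $\{u<T\}$ we have $|\E[Y_T-Y_u\mid\G_u]|\le B$. By Cauchy--Schwarz and \eqref{eq:carleson}, the first term is at most $B(4LV\D)^{1/2}\le2B\sqrt L\,\D$.

Let $b_j=\E[Y_T\mid\G_j]-\E[Y_T\mid\G_{j-1}]$. Then $\E[\sum_{j>u}b_j^2\mid\G_u]\le B^2$ for all $u$, and on $\{u<T\}$,
\[
\E[(M-M_u)(Y_T-Y_u)\mid\G_u]=\E\Big[\sum_{j>u}m_jb_j\Bigm|\G_u\Big].
\]
Put $U_j=\sum_{u\le j}|\Delta_u|\ind{u<T}$. By Lemma \ref{lem:sum} with $c_j=b_{j+1}^2$, the second term is at most
\[
\E\sum_{j\ge0}|m_{j+1}b_{j+1}|U_j\le V^{1/2}\Big(\E\sum_{j\ge0}b_{j+1}^2U_j^2\Big)^{1/2}\le B\big(V\E[U_\infty^2]\big)^{1/2}.
\]
Finally, \eqref{eq:carleson} gives $\E[U_\infty^2]\le2\E\sum_{u<T}|\Delta_u|U_u\le2(\D L\E[U_\infty^2])^{1/2}$. Hence $\E[U_\infty^2]\le4L\D$, and the second term is also at most $2B\sqrt L\,\D$.
\end{proof}

The sharp constant for a random horizon comes from the following function of a martingale and its running maximum. Such functions are the basis of Burkholder's method, see for instance \cite{burkholder}. Let
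\[
F(x,z)=\frac16\Big(\frac{x^4}{z^2}+z^2\Big)\quad\text{for }|x|\le z,\qquad F(0,0)=0,
\]
and $F_z(x)=F(x,\max\{z,|x|\})$ for $x\in\R$. The function $F_z$ equals $x^2/3$ for $|x|\ge z$. It is convex and continuously differentiable, and
\begin{align}\label{eq:F2}
\tfrac12F_z''(x)=x^2/z^2\quad\text{for }|x|<z,\qquad \tfrac12F_z''(x)=\tfrac13\quad\text{for }|x|>z.
\end{align}
For $u\ge1$, define the truncated increment $m_u'$ by letting $M_{u-1}+m_u'$ be the point of $[-M^*_{u-1},M^*_{u-1}]$ closest to $M_u$. Then $m_u'$ lies between $0$ and $m_u$, and $|m_u-m_u'|=M_u^*-M_{u-1}^*$. Quotients with denominator $M^*_{u-1}=0$ are read as zero.

\begin{lem}\label{lem:1724}
\[
\E\sum_{u\ge1}\bigg(\frac{(M_{u-1}+m_u'/3)\,m_u'}{M^*_{u-1}}\bigg)^2\le\frac{17}{24}V.
\]
\end{lem}

\begin{proof}
Let $x=M_{u-1}$ and $z=M^*_{u-1}$, so that $F(M_u,M_u^*)=F_z(x+m_u)$. By convexity, the remainder $F_z(x+m_u)-F_z(x)-F_z'(x)m_u$ is non-negative, and it does not increase when $m_u$ is replaced by $m_u'$. For $z>0$ it is therefore at least
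\[
\frac{(x+m_u')^4-x^4-4x^3m_u'}{6z^2}
=\frac{(m_u')^2}{z^2}\Big(x^2+\frac23xm_u'+\frac16(m_u')^2\Big)
\ge\frac{(m_u')^2}{z^2}\Big(x+\frac{m_u'}3\Big)^2.
\]
The terms $F_z'(x)m_u$ have mean zero. Summing over $u$, the left-hand side of the lemma is at most $\E[F(M,M^*)]$. With $k=|x|/z\in[0,1]$ we have the identity
\[
\frac{17}{24}x^2+\frac5{16}\big(z^2-2z|x|\big)-F(x,z)=\frac{z^2}{48}(2k-1)^2(7-2k-2k^2),
\]
whose right-hand side is non-negative. Since $\E[(M^*)^2-2M^*|M|]\le0$ by Theorem \ref{thm:doob}, we obtain $\E[F(M,M^*)]\le17V/24$.
\end{proof}

\begin{lem}\label{lem:range}
$\E[MZ]\le\frac W2\big(\sqrt{17L/6}+6\big)\D$. If $T\le L$, then $\E[MZ]\le\frac W2\big(\sqrt{L/2}+1\big)\D$.
\end{lem}

\begin{proof}
Let $y$ be the midpoint of the interval in \eqref{eq:W}. Put $y_u=2(y-Y_u)/W$ for $u\le T$ and $y_u=0$ for $u>T$. Then $y_u$ is $\G_u$-measurable and $|y_u|\le\ind{u\le T}$. By \eqref{eq:parts} and $\E\sum_u|m_u\Delta_u|\le\D$,
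\[
\E[MZ]=\frac W2\E\sum_{u\ge0}M_u\Delta_uy_u\le\frac W2(\D+I),\qquad I:=\E\sum_{u\ge1}M_{u-1}\Delta_uy_u.
\]
If $T\le L$, put $\D_u=\E[\Delta_u^2]$. As $\E[M_{u-1}^2]\le\sum_{j<u}\D_j$,
\[
I\le\sum_{1\le u\le L}\Big(\D_u\sum_{j<u}\D_j\Big)^{1/2}\le\Big(L\sum_u\sum_{j<u}\D_j\D_u\Big)^{1/2}\le\sqrt{L/2}\,\D.
\]
This proves the second claim.

For the first claim, let $\bar y_u=\E[y_u\mid\G_u^-]$ and $\tilde y_u=y_u-\bar y_u$. Conditioning on $\G_u^-$ gives
\[
I=\E\sum_{u\ge1}M_{u-1}(m_u\tilde y_u+e_u\bar y_u),\qquad
\E[\tilde y_u^2+\bar y_u^2\mid\G_u^-]=\E[y_u^2\mid\G_u^-]\le\ind{u\le T}.
\]
Since $|\tilde y_u|\le2$,
\begin{align*}
M_{u-1}m_u\tilde y_u&=(M_{u-1}+m_u'/3)m_u'\tilde y_u-\tfrac13(m_u')^2\tilde y_u+M_{u-1}(m_u-m_u')\tilde y_u\\
&\le(M_{u-1}+m_u'/3)m_u'\tilde y_u+\tfrac23m_u^2+\big((M_u^*)^2-(M_{u-1}^*)^2\big).
\end{align*}
The last two terms contribute at most $\frac23V+4V\le5\D$ to $I$. To the remaining terms we apply Cauchy--Schwarz with weights $M^*_{u-1}$. Using Lemma \ref{lem:1724}, $|M_{u-1}|\le M^*_{u-1}$ and \eqref{eq:carleson}, we get
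\begin{align*}
I-5\D&\le\Big(\frac{17}{24}V+V'\Big)^{1/2}\Big(\E\sum_{u\ge1}(M_{u-1}^*)^2(\tilde y_u^2+\bar y_u^2)\Big)^{1/2}\\
&\le\Big(\frac{17}{24}V+V'\Big)^{1/2}(4LV)^{1/2}\le\sqrt{17L/6}\,\D.
\end{align*}
The last step holds because $\frac{17}{24}V^2+VV'\le\frac{17}{24}(V+V')^2$.
\end{proof}

The last lemma provides martingales for which the estimates of $I$ are nearly attained. For $0<b\le1$, let $A_1,A_2,\ldots$ be independent signs, and define $\xi_u$, by
\begin{align}\label{eq:xi}
\Prob(A_u=\pm1)=\frac{e^{\mp b}}{2\cosh b},\qquad \xi_u=A_ue^{bA_u}.
\end{align}
Then $\E[\xi_u]=0$, $\E[\xi_u^2]=1$, $\E[\xi_uA_u]=1/\cosh b$ and $|\xi_u|\le3$.

\begin{lem}\label{lem:extremal}
Let $0<\kappa<\sqrt{17/6}$. There is a constant $C$ such that the following holds for all large integers $L$ and all $b\in(0,1]$. In the filtration of $(A_u)_{u\ge1}$ there are a stopping time $\nu$ and predictable $\sigma_1,\ldots,\sigma_\nu>0$ such that, with $N_u=1+\sum_{j=1}^u\sigma_j\xi_j$,
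\begin{enumerate}[(a)]
\item $\sqrt L/C\le\nu\le CL$, and for $1\le u\le\nu$ we have $0<N_u\le C$ and $\sigma_u|\xi_u|\le C/\sqrt L$;
\item $\E[\nu-u\mid A_1,\ldots,A_u]\le L-2$ on $\{u\le\nu\}$, for every $u\ge0$;
\item $J:=\E\sum_{u=1}^\nu N_{u-1}\sigma_u\ge\kappa\sqrt L\,\E[N_\nu^2]$.
\end{enumerate}
If $\kappa<\sqrt{1/2}$, we can in addition have $\nu\le L-2$.
\end{lem}

The proof is in Appendix \ref{app:extremal}.

\subsection{Proof of Theorem \ref{thm:conv}}\label{sec:proofconv}

In this proof, $K$ denotes constants that do not depend on $t$.

\subsubsection{Stability condition}
By Lemmas \ref{lem:deriv}, \ref{lem:general} and \ref{lem:range}, each of (i)--(iii) gives a $c_0>0$ such that
\[
v^\top\nabla h(\theta)v\le-c_0\D_\theta(v)\qquad\text{for all }\theta\in\Theta,\ v\in\R^d.
\]
If $\D_\theta(v)=0$, then $f_u=0$ along every trajectory of positive probability. Every state-action pair lies on such a trajectory, so $\Phi v=0$ and $v=0$. By continuity and compactness, there is a $c_1>0$ with $c_0\D_\theta(v)\ge c_1\lVert v\rVert^2$ for $\theta\in\Theta$. Integrating along segments,
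\begin{align}\label{eq:monotone}
(\theta-\theta')^\top(h(\theta)-h(\theta'))\le-c_1\lVert\theta-\theta'\rVert^2\qquad\text{for }\theta,\theta'\in\Theta.
\end{align}
By Brouwer's theorem, the map $\theta\mapsto\Pi_\Theta(\theta+h(\theta))$ has a fixed point $\theta^*$, and this point satisfies \eqref{eq:VI}. It is the only such point by \eqref{eq:monotone}. Adding \eqref{eq:VI} and \eqref{eq:monotone} gives
\begin{align}\label{eq:stab}
(\theta-\theta^*)^\top h(\theta)\le-c_1\lVert\theta-\theta^*\rVert^2\qquad\text{for }\theta\in\Theta.
\end{align}

\subsubsection{Updates at the end of each trajectory}
The projection is non-expansive, and $\lVert H(\theta,X)\rVert\le KT$ on $\Theta$. So \eqref{eq:stab} yields
\begin{align}\label{eq:RS}
\E[\lVert\theta_{t+1}-\theta^*\rVert^2\mid\F_t]\le(1-2c_1\alpha_{t+1})\lVert\theta_t-\theta^*\rVert^2+K\alpha_{t+1}^2.
\end{align}
By Theorem \ref{thm:RS}, $\lVert\theta_t-\theta^*\rVert^2$ converges and $\sum_t\alpha_{t+1}\lVert\theta_t-\theta^*\rVert^2<\infty$. Since $\sum_t\alpha_t=\infty$, the limit is zero.

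For the unprojected version, fix $n$. If $\theta_n\in\Theta$, start Algorithm \ref{alg} from $\theta_n$ at time $n$, and give it the same trajectories for as long as the two sequences agree. They agree forever on the event that $\theta_t\in\Theta$ for all $t\ge n$. Taking the union over $n$ proves the claim.

\subsubsection{Online updates}
Write $\alpha=\alpha_{t+1}$, and let $X$ be the trajectory generated online from $\theta_t$. We have $\lVert\vartheta_u-\theta_t\rVert\le K\alpha u$. Expanding $\lVert\vartheta_{u+1}-\theta^*\rVert^2$ at each step, and replacing $\vartheta_u$ by $\theta_t$ in the linear terms, gives
\[
\lVert\theta_{t+1}-\theta^*\rVert^2\le\lVert\theta_t-\theta^*\rVert^2+2\alpha(\theta_t-\theta^*)^\top H(\theta_t,X)+K\alpha^2T^2.
\]
Couple $X$ with a trajectory $X'$, of length $T'$, generated by the fixed policy $\pi_{\theta_t}$. Since $\pi_\theta$ is Lipschitz in $\theta$, we can arrange that, given agreement up to $S_u$, the next actions differ with probability at most $K\alpha u$. If they first differ at step $u$, the terms of $H(\theta_t,X)$ and $H(\theta_t,X')$ with index less than $u-1$ coincide. The other terms have a total norm whose conditional expectation is at most $K$, by the uniform tail bound on the horizon. Hence
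\[
\big\lVert\E[H(\theta_t,X)\mid\F_t]-h(\theta_t)\big\rVert\le K\alpha\sum_uu\Prob(T'>u\mid\F_t)\le K\alpha.
\]
Thus \eqref{eq:RS} holds for the online version as well, and the proof is complete. \qed

\begin{rem}\label{rem:soft}
For (i) and (iii), the estimates need only that the score is $\beta\sum_um_u$, with bounded martingale differences satisfying $\E[m_u^2]\le\E[\Delta_u^2]$. These two parts therefore also hold for the $\varepsilon$-softmax policy $\tilde\pi_\theta=\varepsilon/|\mathcal A|+(1-\varepsilon)\pi_\theta$ of \cite{zhang}, with the same constants for every $\varepsilon$. Indeed, in a state $s$, with $f=\phi(s,\cdot)^\top v$, its score has variance at most $(1-\varepsilon)\beta^2\Var_{\pi_\theta}(f)\le\beta^2\Var_{\tilde\pi_\theta}(f)$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:proofsharp}

Choose $\kappa<\sqrt{17/6}$ and $c'$ such that $0<1/\kappa<c'<c$. If $c>\sqrt2$, choose $\kappa<\sqrt{1/2}$. Put
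\[
b=\frac{c'}{2\sqrt L},\qquad z_0=\frac b\beta,
\]
so that $0<z_0<W/2$, and take $\nu$, $\sigma_u$ and $N_u$ from Lemma \ref{lem:extremal}. The symbols $O$ and $o$ refer to $L\to\infty$, and are uniform in $\beta$ and $W$. The action set is $\{-1,+1\}$.

\subsubsection{The decision tree}
The states of the tree are the histories of actions. The agent starts from the empty history and takes actions $A_0,A_1,\ldots,A_\nu$, where $\nu$, $\sigma_u$ and $\xi_u$ are regarded as functions of $A_1,A_2,\ldots$. The trajectory then ends, so $T=\nu+1$. All rewards are zero. There are two basis functions $f$ and $g$. With $\eta=L^{-1/4}$, their values along the trajectory are
\[
f_0=A_0,\quad g_0=0,\qquad f_u=(1-\eta)f_{u-1}+A_0\sigma_u\xi_u,\quad g_u=-A_u\quad(1\le u\le\nu).
\]
Let $(x,z)$ be the weights of $(f,g)$, and use the notation of Section \ref{sec:prelim} with $v=(1,0)$. By \eqref{eq:parts}, the first component of $H$ is
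\[
Z=-\frac x2Q+z\Gamma,\qquad\text{where}\quad Q=\sum_{u=0}^T\Delta_u^2,\quad\Gamma=\sum_{u=1}^\nu\Delta_uA_u.
\]
Let $\gamma(x,z)=\E_{(x,z)}[Z]$. This is a smooth function, since the tree is finite.

\begin{lem}\label{lem:tree}
There are $\Lambda,\mu>0$, not depending on $L$, $\beta$ or $W$, such that for large $L$,
\[
|\gamma(x,z)|\le\Lambda|x|\quad\text{for all }x\in\R,\ |z|\le2z_0,\qquad\text{and}\qquad\partial_x\gamma(0,z_0)\ge\mu.
\]
Moreover, $\E_{(0,z_0)}[Z^2]>0$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:extremal}(a), on every trajectory and for $1\le u\le\nu$,
\begin{align}\label{eq:fbound}
|f_u|\le(1-\eta)^u+\frac C{\eta\sqrt L},\qquad|\Delta_u|\le\eta(1-\eta)^{u-1}+\frac{2C}{\sqrt L}.
\end{align}
As $\sqrt L/C\le\nu\le CL$, it follows that $|\Delta_T|=|f_\nu|=o(1)$, $Q=O(1)$ and $\Gamma=O(\sqrt L)$, uniformly over trajectories.

When $x=0$, the action $A_0$ is a fair sign independent of the later actions, and reversing it reverses $\Gamma$. So $\E_{(0,z)}[\Gamma]=0$. For all $(x,z)$ we have $\E_{(x,z)}[M^2]\le\E_{(x,z)}[Q]=O(1)$, and hence
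\[
\partial_x\E_{(x,z)}[\Gamma]=\beta\E_{(x,z)}[M\Gamma]=O(\beta\sqrt L).
\]
Since $\beta|z|\sqrt L\le c'$ for $|z|\le2z_0$, the first claim follows.

Now let $(x,z)=(0,z_0)$. The actions $A_1,A_2,\ldots$ have the law \eqref{eq:xi}. Therefore $m_0=A_0$, and for $1\le u\le\nu$,
\[
m_u=A_0\sigma_u\xi_u,\qquad e_u=-\eta f_{u-1},\qquad M_u=A_0N_u.
\]
In particular $V=\E[N_\nu^2]\in[1,C^2]$. The recursion for $f$ gives
\[
0\le\E[f_\nu^2]=V-(2\eta-\eta^2)\E\sum_{u=1}^\nu f_{u-1}^2,
\]
so $\E\sum_{u=1}^\nu e_u^2\le\eta V$. Together with $\Delta_T=o(1)$, this shows that $\D=V+o(1)$. Next,
\[
\E[M\Gamma]=\E\sum_{u=1}^\nu M_{u-1}m_uA_u+\E\sum_{u=1}^\nu M_{u-1}e_uA_u+\E\sum_{u=1}^\nu m_u\Delta_uA_u.
\]
The first term equals $J/\cosh b$. The second is $O(1)$, because $|M_{u-1}|\le C$, the conditional mean of $A_u$ is $-\tanh b=O(L^{-1/2})$, and $\sum_{u=1}^\nu|e_u|=O(\sqrt L)$ by \eqref{eq:fbound}. The third is at most $\D$ in absolute value. By \eqref{eq:deriv} and Lemma \ref{lem:extremal}(c),
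\[
\partial_x\gamma(0,z_0)=-\tfrac12\D+b\E[M\Gamma]\ge\tfrac12(c'\kappa-1)V-o(1).
\]
So we can take $\mu=(c'\kappa-1)/4$. Finally, $\E[M\Gamma]>0$ implies $\E[Z^2]=z_0^2\E[\Gamma^2]>0$.
\end{proof}

\subsubsection{The Markov decision problem}
The weight vector is now $\theta=(x,z)$, with $x=(x_1,x_2)\in\R^2$ and $z\in\R$. We write $x^\perp=(-x_2,x_1)$, $H=(H^x,H^z)$ and $h=(h^x,h^z)$. The MDP consists of four disjoint parts. A trajectory starts in each of the first three with probability $\rho$, and in the last with probability $1-3\rho$, where $\rho>0$ will be chosen small.
\begin{enumerate}[1.]
\item A copy of the tree, with basis functions $(f,0,g)$.
\item A copy of the tree, with basis functions $(0,f,g)$.
\item A path of $L-1$ steps with zero rewards, on which both actions have the same effect. At step $u=0,\ldots,L-2$ we set $\phi_u=(\ell(w_{u+1}-w_0),0)$, where $\ell>0$ and $w_j=(\cos(2\pi j/L),\sin(2\pi j/L))$.
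\item A single step, with $\phi_0=(0,0,\epsilon)$ and reward $\epsilon z_0$ for both actions. Here $\epsilon\in(0,1]$ is arbitrary.
\end{enumerate}
Since $\sum_{j=0}^{L-1}w_jw_j^\top$ is $L/2$ times the identity matrix, the update on the path is
\[
H^x=\ell^2\sum_{j=0}^{L-1}(w_j-w_0)(w_{j+1}-w_j)^\top x=-\omega x-\Omega x^\perp,
\]
where $\Omega=\frac12\ell^2L\sin(2\pi/L)$ and $\omega=\Omega\tan(\pi/L)$. Choose $\ell$ so that $\Omega=\Lambda+1$, and let $L$ be so large that $\omega\le\mu/2$. The mean update satisfies
\begin{align}\label{eq:hx}
h^x(\theta)=\rho\big[(\gamma(x_1,z),\gamma(x_2,z))-\omega x-\Omega x^\perp\big],
\end{align}
and Lemma \ref{lem:tree} gives
\begin{align}\label{eq:rotation}
(x^\perp)^\top h^x(\theta)\le-\rho\lVert x\rVert^2\qquad\text{for all }x\in\R^2,\ |z|\le2z_0.
\end{align}

At $\theta=(0,0,z_0)$, all predictions $Y_u$ lie in $[-z_0,z_0]$. By Lemma \ref{lem:extremal}(b), the expected remaining horizon there is at most $L-1$ from every state-action pair. By continuity we can choose $R\in(0,z_0)$, independently of $\rho$, such that \eqref{eq:L} and \eqref{eq:W} hold on
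\[
\Theta=\{(x,z):\lVert x\rVert\le R,\ |z-z_0|\le R\}.
\]
Decreasing $R$ if necessary, we may also assume that in each tree, throughout $\Theta$, we have $\partial_x\gamma\ge\mu/2$ and $\E_\theta[Z^2]$ is bounded away from zero. Since $\gamma(0,z)=0$, it follows that for every $\rho$ there is a $\chi>0$ such that
\begin{align}\label{eq:repel}
x^\top h^x(\theta)\ge0,\qquad\E_\theta[\lVert H^x(\theta,X)\rVert^2]\ge2\chi^2\qquad\text{for }\theta\in\Theta.
\end{align}
The horizon is bounded, every state is reachable, and the rows of $\Phi$ include $(1,0,0)$, $(0,1,0)$ and $(0,0,\epsilon)$. So part (a) of the theorem holds. If $c>\sqrt2$, then also $T\le L-1$.

We choose $\rho$ so as to locate all zeros of $h$ in $\R^3$. In this paragraph, $K$ denotes constants that may depend on everything except $\rho$ and $\theta$. Suppose that $h(\theta)=0$. Since $Q\ge0$ and $\Gamma$ is bounded, $x_i\gamma(x_i,z)\le K|x_i||z|$. Taking the inner product of \eqref{eq:hx} with $x$ gives $\omega\lVert x\rVert^2\le K\lVert x\rVert|z|$, so $\lVert\theta\rVert\le K|z|$. The first three parts have no rewards, so they contribute at most $\rho K\lVert\theta\rVert$ to $|h^z|$. The equation $h^z(\theta)=0$ therefore implies
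\[
(1-3\rho)\epsilon^2|z-z_0|\le\rho K|z|.
\]
Fix $\rho$ so small that this forces $|z-z_0|<R$. By \eqref{eq:rotation},
\begin{align}\label{eq:zeros}
h(x,z)=0\quad\Longrightarrow\quad x=0\text{ and }|z-z_0|<R.
\end{align}

\subsubsection{Possible limits}
Let $\theta_t=(x_t,z_t)$ be generated by Algorithm \ref{alg} or by its unprojected version, and let $\widetilde\Theta$ be $\Theta$ or $\R^3$ accordingly. The noise $n_{t+1}=H(\theta_t,X_{t+1})-h(\theta_t)$ is a martingale difference bounded by a constant times $1+\lVert\theta_t\rVert$. So the series $\sum_t\alpha_{t+1}n_{t+1}$ and $\sum_t\alpha_{t+1}\theta_t^\top n_{t+1}$ converge almost surely on the event that $(\theta_t)$ is bounded. For every $\theta'\in\widetilde\Theta$,
\[
\lVert\theta_{t+1}-\theta'\rVert^2\le\lVert\theta_t-\theta'\rVert^2+2\alpha_{t+1}(\theta_t-\theta')^\top(h(\theta_t)+n_{t+1})+\alpha_{t+1}^2\lVert H(\theta_t,X_{t+1})\rVert^2.
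\]
If $\theta_t\to\theta_\infty$ and $(\theta'-\theta_\infty)^\top h(\theta_\infty)>0$, summing these inequalities would make $\lVert\theta_t-\theta'\rVert^2$ tend to $-\infty$. So, outside a null set, any limit satisfies
\[
(\theta'-\theta_\infty)^\top h(\theta_\infty)\le0\qquad\text{for all }\theta'\in\widetilde\Theta.
\]
For the unprojected version this means $h(\theta_\infty)=0$, and \eqref{eq:zeros} applies. For Algorithm \ref{alg} it means that $h^x(\theta_\infty)$ is a multiple of $x_\infty$, and \eqref{eq:rotation} gives $x_\infty=0$. In both cases, convergence implies that one of the events
\[
\mathcal B_j=\{x_t\to0,\text{ and }\theta_t\in\Theta'\text{ for all }t\ge j\},\qquad\Theta'=\{\theta\in\Theta:\lVert x\rVert\le R/2\},
\]
occurs.

\subsubsection{Non-convergence}
It remains to show that $\Prob(\mathcal B_j)=0$. This is an instance of the avoidance of unstable points, see Pemantle \cite{pemantle} and Brandi\`ere \& Duflo \cite{brandiere}. We include the argument, since it is short in our case.

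Let $\lVert H^x\rVert\le K$ on $\Theta$. Take $n\ge j$ so large that $K\alpha_t\le R/2$ for $t>n$. Then $x_{t+1}=x_t+\alpha_{t+1}H^x(\theta_t,X_{t+1})$ whenever $t\ge n$ and $\theta_t\in\Theta'$. Put $s_n^2=\sum_{t>n}\alpha_t^2$. Let $\zeta$ be the first $t\ge n$ at which $\theta_t\notin\Theta'$ or $\lVert x_t\rVert\ge\chi s_n$, and let $p_n=\Prob(\zeta<\infty\mid\F_n)$.

Before time $\zeta$, the conditional mean increment of $\lVert x_t\rVert^2$ is at least $2\chi^2\alpha_{t+1}^2$, by \eqref{eq:repel}. Each of these steps has length at most $Ks_n$. So on $\{\zeta>n\}$,
\[
2\chi^2s_n^2(1-p_n)\le\lim_{t\to\infty}\E[\lVert x_{t\wedge\zeta}\rVert^2\mid\F_n]\le\chi^2s_n^2+p_n(\chi+K)^2s_n^2.
\]
Hence $p_n\ge p_*:=\chi^2/(2\chi^2+(\chi+K)^2)$. This bound is trivially true on $\{\zeta=n\}$.

Suppose that $\zeta<\infty$. If $\theta_\zeta\notin\Theta'$, then $\mathcal B_j$ fails. Otherwise $\lVert x_\zeta\rVert\ge\chi s_n$. Let $\hat x_t=x_t/\lVert x_t\rVert$, with $\hat x_t=0$ if $x_t=0$. Until $\theta_t$ leaves $\Theta'$, \eqref{eq:repel} gives
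\[
\lVert x_{t+1}\rVert\ge\lVert x_t\rVert+\alpha_{t+1}\hat x_t^\top\big(H^x(\theta_t,X_{t+1})-h^x(\theta_t)\big).
\]
Sum the last terms from time $\zeta$ until the exit from $\Theta'$. Given $\F_\zeta$, the sum has mean zero and variance at most $K^2s_n^2$. On $\mathcal B_j$ it is at most $-\chi s_n$. By the one-sided Chebyshev inequality, $\Prob(\mathcal B_j\mid\F_\zeta)\le K^2/(K^2+\chi^2)$. Consequently,
\[
\Prob(\mathcal B_j\mid\F_n)\le1-\frac{p_*\chi^2}{K^2+\chi^2}\qquad\text{for all large }n.
\]
By L\'evy's zero-one law the left-hand side tends to the indicator of $\mathcal B_j$. Thus $\Prob(\mathcal B_j)=0$, and Theorem \ref{thm:sharp} follows. \qed

\section{Discussion}\label{sec:disc}

For softmax policies, the unspecified constant in the convergence theorem of \cite{palmborg} can be replaced by a number computed from the horizon and the range of the predictions. The admissible inverse temperature decreases as $L^{-1/2}$. Allowing the horizon to be random lowers it, asymptotically, by the factor $\sqrt{17/3}\approx2.38$. The examples show where this factor comes from. The trajectory ends when the score has fallen to half of its running maximum, so the trajectories whose probability is most sensitive to the weights are also those that go on contributing to the update.

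The thresholds describe the worst case. The examples have very many states, and a particular MDP may tolerate a much greedier policy. In the random horizon example, \eqref{eq:L} holds for the policies that Algorithm \ref{alg} can use. If $L$ is instead required to bound the expected horizon under all policies, our theorems place the constant between $\sqrt{6/17}$ and $\sqrt2$, but do not determine it. We have not optimised the constant $8$ for general rewards. For the online version we have proved convergence with a step size that is constant within each trajectory, and we have not proved the counterpart of Theorem \ref{thm:sharp}.

Finally, as in \cite{perkins,melo,palmborg}, convergence does not imply that the limiting policy is close to optimal. Theorem \ref{thm:sharp} shows that the restriction to high temperatures is a property of the algorithm itself. A guarantee at lower temperatures has to use more about the basis functions or the dynamics than the horizon and the range.

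\appendix

\section{Proof of Lemma \ref{lem:extremal}}\label{app:extremal}

Both constructions have parameters $\varepsilon\in(0,1)$ and $K\ge2$, which are fixed before $L\to\infty$. The constants in $O$ and $o$ may depend on them, but not on $b$. We write $N_u^*=\max_{j\le u}N_j$ and $V=\E[N_\nu^2]$.

\subsection{Random horizon}

We stop the martingale when it has fallen to half of its running maximum. This is the classical extremal case of Doob's inequality \cite{dubins,azema}, and also the case of equality in the bound on $F$ in Lemma \ref{lem:1724}. Let
\[
s=\Big(\frac{17/96+\varepsilon}L\Big)^{1/2},\qquad k_u=\frac{N_u}{N_u^*},\qquad\sigma_u=\frac{sN_{u-1}^*}{k_{u-1}},\qquad n=\lceil K^4L\rceil,
\]
and let $\nu$ be the first $u$ at which $k_u\le1/2$, or $N_u\ge K$, or $u=n$. For $1\le u\le\nu$,
\[
k_u':=\frac{N_u}{N_{u-1}^*}=k_{u-1}+\frac{s\xi_u}{k_{u-1}},\qquad k_u=\min\{k_u',1\},\qquad|k_u'-k_{u-1}|\le6s.
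\]
The steps of $k_u$ are thus at most $6s$, and those of $N_u$ at most $6Ks$. This gives (a).

For (b), let $\Psi(k)=k^4-(4+\varepsilon)k$, which is decreasing on $[0,1+6s]$ for large $L$. On $\{u\le\nu\}$,
\[
\E[\Psi(k_u)\mid A_1,\ldots,A_{u-1}]\ge\E[\Psi(k_u')\mid A_1,\ldots,A_{u-1}]=\Psi(k_{u-1})+6s^2+O(s^3).
\]
Up to time $\nu$, the value $k_u$ stays in $[\frac12-6s,1]$, where $\Psi$ varies by $\frac{17}{16}+\frac\varepsilon2+O(s)$. By optional stopping, the expected remaining time is always at most
\[
\frac{17/96+\varepsilon/12+O(s)}{s^2},
\]
which is at most $L-2$ for large $L$. In particular $\Prob(\nu=n)\le K^{-4}$.

For (c), we first bound $J$ from below. Let $z=N_{u-1}^*$, with $1\le u\le\nu$. By \eqref{eq:F2}, between $N_{u-1}$ and $N_u$ we have $\frac12F_z''\le(k_{u-1}+6s)^2\le(1+12s)^2k_{u-1}^2$. Also $k_{u-1}^2\sigma_u^2=sN_{u-1}\sigma_u$. Taylor's formula, summed over $u$, therefore gives
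\begin{align}\label{eq:J}
\E[F(N_\nu,N_\nu^*)]-\tfrac13\le(1+12s)^2sJ.
\end{align}

Next consider the Az\'ema--Yor process $P_u=N_u^*(2N_u-N_u^*)$, see \cite{azema}. Its increments are
\[
P_u-P_{u-1}=2N_{u-1}^*\sigma_u\xi_u+(N_u^*-N_{u-1}^*)^2,
\]
and the squares sum to $O(s)$. Hence
\begin{align}\label{eq:AY}
1\le\E[P_{\nu'}]\le1+O(s)\qquad\text{for every stopping time }\nu'\le\nu.
\end{align}
We have $P_\nu\ge-O(s)$ always, and $P_\nu=N_\nu^2$ if $N_\nu\ge K$. So $\E[N_\nu^2\ind{N_\nu\ge K}]\le1+O(s)$. If $k_\nu>1/2$ and $N_\nu<K$, then $\nu=n$. It follows that, for large $L$,
\[
\E[N_\nu^2\ind{k_\nu>1/2}]\le1+O(s)+K^{-2}\le2.
\]
On $\{k_\nu\le1/2\}$ we have $F(N_\nu,N_\nu^*)=\frac16N_\nu^2(k_\nu^2+k_\nu^{-2})\ge\frac{17}{24}N_\nu^2$. Thus \eqref{eq:J} yields
\begin{align}\label{eq:J2}
(1+12s)^2sJ\ge\tfrac{17}{24}(V-2)-\tfrac13\ge\tfrac{17}{24}V-2.
\end{align}

It remains to see that $V$ is large when $K$ is. For $1<y\le K$, apply \eqref{eq:AY} with $\nu'$ the minimum of $\nu$ and the first time at which $N_u\ge y$. Since $P_u\le(N_u^*)^2$, and $P_u\le0$ when $k_u\le1/2$,
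\[
1\le(1+6s)^2y^2\Prob(N_\nu^*\ge y)+K^2\Prob(\nu=n).
\]
The last term is at most $1/4$, so $\Prob(N_\nu^*\ge y)\ge1/(2y^2)$ for large $L$. Integrating against $2y\,dy$ gives $\E[(N_\nu^*)^2]\ge\log K$, and then $V\ge\frac14\log K$ by Theorem \ref{thm:doob}. By \eqref{eq:J2},
\[
\frac J{V\sqrt L}\ge\Big(\frac{17}{24}-\frac8{\log K}\Big)\Big(\frac{17}{96}+\varepsilon\Big)^{-1/2}-o(1).
\]
As $\frac{17}{24}(\frac{17}{96})^{-1/2}=\sqrt{17/6}$, property (c) holds if $\varepsilon$ is small and $K$ is large.

\subsection{Bounded horizon}

For $1\le u\le L-2$, let $\tau_u=(2(u+\varepsilon L))^{-1/2}$ and $\sigma_u=\tau_uN_{u-1}$, so that $N_u=\prod_{j\le u}(1+\tau_j\xi_j)$. Let $\nu$ be the minimum of $L-2$ and the first time at which $N_u\ge K$. Since $\tau_u\le(2\varepsilon L)^{-1/2}$, properties (a) and (b) hold for large $L$.

For the unstopped martingale, uniformly in $u\le L-2$,
\[
\E[N_u^2]=\prod_{j\le u}(1+\tau_j^2)=(1+o(1))\Big(\frac{u+\varepsilon L}{\varepsilon L}\Big)^{1/2}.
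\]
Hence
\[
\sum_{u=1}^{L-2}\tau_u\E[N_{u-1}^2]=(1+o(1))\sqrt{\frac L{2\varepsilon}},\qquad
V\le\E[N_{L-2}^2]=(1+o(1))\sqrt{\frac{1+\varepsilon}\varepsilon}.
\]
As $\E[(1+\tau_j\xi_j)^4]=1+O(\tau_j^2)$, Theorem \ref{thm:doob} gives $\E[(N_{L-2}^*)^4]\le C_\varepsilon$, with $C_\varepsilon$ independent of $K$ and $L$. Stopping at $\nu$ therefore reduces the first sum by at most
\[
\sum_{u=1}^{L-2}\tau_u\E\big[(N_{L-2}^*)^2\ind{N_{L-2}^*\ge K}\big]\le\frac{C_\varepsilon}{K^2}\sqrt{\frac L{2\varepsilon}}.
\]
We conclude that
\[
\frac J{V\sqrt L}\ge\frac{1-C_\varepsilon/K^2}{\sqrt{2(1+\varepsilon)}}-o(1).
\]
For $\kappa<\sqrt{1/2}$, property (c) follows by taking first $\varepsilon$ small and then $K$ large. \qed

\end{document}
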